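# Testing Bayesian Networks of Unknown Structure via Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of $m$ tuples in $[k]^n$ defines an empirical distribution on $n$ variables. McGregor and Vu [15] showed that $\tilde\Theta(nk^d)$ space is necessary and sufficient to test whether this distribution factorizes according to a *given* Bayesian network of in-degree $d$. We ask whether it factorizes according to *some* network of in-degree at most $d$. For every fixed $d\ge2$ and all sufficiently large $n$ and $k$, our main results are:

1. A lower bound of $\Omega(nk^d\min\{k,n^{d-1}\})$ on the space of any constant-pass algorithm. It holds even if the order of the variables is given.
2. A single-pass algorithm, with exponential post-processing time, that uses $\tilde O(nk^{d+1})$ space. This is tight when $k\le n^{d-1}$. In that range, not knowing the network costs a factor $k$, and testing takes as much space as learning all the conditional probability tables.
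3. A four-pass algorithm that, given the order, matches the lower bound up to polylogarithmic factors in the remaining range $k>n^{d-1}$.

## 1 Introduction

Measuring the dependence between the coordinates of a stream of tuples is a well-studied problem in small-space computation [2, 3, 6, 13]. The input is a sequence of $m$ tuples from $[k]^n$. If $x$ occurs $f(x)$ times, the stream defines random variables $X_1,\dots,X_n$ with joint distribution $\mathcal P(x)=f(x)/m$.

McGregor and Vu [15] extended this line of work from independence to Bayesian networks. For a directed acyclic graph $G$ on the variables, let

$$\mathcal P_G(x)=\prod_{i=1}^n\mathcal P\big(x_i\mid x_{\mathrm{Pa}(X_i)}\big),\qquad \mathcal E_p(G)=\|\mathcal P-\mathcal P_G\|_p\quad(p\in\{1,2\}).$$

We say that $G$ *fits* the stream if $\mathcal E_p(G)=0$. For a network of in-degree $d$ that is fixed in advance, they test this in one pass and $\tilde O(nk^d)$ space, and they prove a matching lower bound. Their test uses a factor $k$ less space than the conditional probability tables, which have about $nk^{d+1}$ entries.

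However, the questions that motivate [15] do not specify a network. One asks whether some variable makes all the others conditionally independent. Another asks whether some ordering of the variables forms a Markov chain. The general forms of these questions are:

- **FIT.** Does some network of in-degree at most $d$ fit the stream?
- **ORDERED-FIT.** Does some such network fit whose edges $X_i\to X_j$ all have $i<j$?

Running the test of [15] on every candidate parent set solves ORDERED-FIT in $\tilde O(n^{d+1}k^d)$ space. For FIT, the sets of non-descendants are also unknown, and there are exponentially many of them. In this paper we ask how much of the $\tilde O(nk^d)$ bound survives when the network is unknown.

We know of no earlier space bounds for either problem. Later streaming work on Bayesian networks [11, 18] estimates probabilities for a given structure. Unknown structures have been studied in the sampling model, both for testing [1, 4] and for learning with a known order [17]. There the resource is the number of samples, and small dependencies may be ignored.

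### 1.1 Our Results

In this summary $d\ge2$ is fixed, $n$ and $k$ are sufficiently large, and $m$ is polynomial in $n$ and $k$.

| Known in advance | Space | Range | Passes of the algorithm |
|---|---|---|---|
| The network [15] | $\tilde\Theta(nk^d)$ | all $n,k$ | 1 |
| The order | $\tilde\Theta(\min\{nk^{d+1},(nk)^d\})$ | all $n,k$ | 4 |
| Nothing | $\tilde\Theta(nk^{d+1})$ | $k\le n^{d-1}$ | 1 |

1. *Lower Bound.* Every $\tau$-pass algorithm for either problem needs $\Omega(nk^d\min\{k,n^{d-1}\}/\tau)$ space (Theorem 5). The same bound applies to any multiplicative approximation of $\min_G\mathcal E_p(G)$. The hard streams have a single variable with many candidate parent sets, and each candidate encodes its own instance of disjointness. The difficulty is to make all the other variables fit a network while preventing *every* network from fitting in the negative case. We do this with a gadget over seven symbols that forces all the other edges.

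2. *Single-Pass Algorithms.* For every $d\ge1$, one pass and $\tilde O(nk^{d+1})$ space suffice to list all networks that fit (Theorem 1). The case $d=1$ answers both motivating questions of [15] in $\tilde O(nk^2)$ space. With an extra factor $\varepsilon^{-2}$ in space, we find a network whose $\ell_1$ distance from $\mathcal P$ is within a factor $1+\varepsilon$ of the best (Theorem 2). Both algorithms apply standard sketches to a small family of candidates, and both use exponential post-processing time.

3. *Known Order.* We solve ORDERED-FIT in four passes and $\tilde O(n^d(k^d+n^2))$ space (Theorem 3). For $k\ge n^{d-1}$ this is $\tilde O((nk)^d)$, a factor $n$ less than testing each candidate separately.

We also show that deciding whether the last variable alone has a valid parent set needs $\Omega((nk)^d)$ space in a constant number of passes (Proposition 1). So when $k\ll n^{d-1}$, checking one variable is harder than checking that all of them have valid parent sets. The variable-by-variable approach of [15] therefore cannot be optimal in that range.

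We do not settle the case $d=1$, the complexity of FIT for $k\gg n^{d-1}$, or whether four passes are needed in Theorem 3.

### 1.2 Notation

Space is measured in bits, and $\tilde O$ hides factors polylogarithmic in $m,n,k$ and $1/\varepsilon$. Hidden constants may depend on $d$, except in Theorem 5. As in [15], the length $m\ge2$ is known to the algorithm. Algorithms succeed with probability at least $2/3$ unless stated otherwise.

In $\mathcal P_G$, a conditional distribution given an event of probability zero is taken to be uniform. We write $X_S$ for $(X_i)_{i\in S}$, and $A\perp B\mid C$ for conditional independence. Let $\mathcal M(G)$ be the set of all distributions of the form $\prod_i\theta_i(x_i\mid x_{\mathrm{Pa}(X_i)})$, where the $\theta_i$ are conditional probability tables. Then $G$ fits if and only if $\mathcal P\in\mathcal M(G)$. We use the following standard fact, which does not require positivity.

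**Fact 1 (Ordered Markov Property [12]).** *Fix a topological order of $G$. A distribution is in $\mathcal M(G)$ if and only if each variable is independent of all earlier variables given its parents.*

To shorten tuples we use the hash $h(x_I)=\sum_{i\in I}x_i\alpha^i \bmod\rho$, where $\rho>k$ is prime and $\alpha$ is uniform modulo $\rho$. For fixed $I$, two distinct tuples collide with probability at most $n/\rho$.

## 2 Algorithms for Finding a Network

### 2.1 Decision Problem using $\tilde O(nk^{d+1})$ Space

Few frequency vectors fit any network, so a Karp–Rabin fingerprint [9] can tell them all apart from the input.

**Theorem 1.** *There is a single-pass algorithm using $O(nk^{d+1}\log m+n\log n+\log\delta^{-1})$ space that, with probability at least $1-\delta$, lists exactly the networks of in-degree at most $d$ that fit the stream.*

*Proof.* A *description* consists of a network $G$ of in-degree at most $d$ and, for each node and each value of its parents, a nonzero vector in $\{0,\dots,m\}^k$. Normalizing these vectors defines a distribution $Q\in\mathcal M(G)$. There are at most
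$$\Gamma=(n+1)^{dn}(m+1)^{nk^{d+1}}$$
descriptions. If $G$ fits, then the counts in the stream give a description with network $G$ and $Q=\mathcal P$.

Let $\iota(x)\in\{0,\dots,k^n-1\}$ be the lexicographic rank of $x$. For $g:[k]^n\to\{0,\dots,m\}$, put $N(g)=\sum_xg(x)(m+1)^{\iota(x)}$. If $g\ne f$, then $N(g)-N(f)$ is nonzero and has at most $k^n\log_2(m+1)$ prime divisors.

Choose $\rho$ uniformly among the first $\lceil\Gamma k^n\log_2(m+1)/\delta\rceil$ primes, and maintain $N(f)\bmod\rho$. At the end of the stream, list $G$ if it has a description for which $mQ$ is integral and $N(mQ)\equiv N(f)\pmod\rho$.

Every network that fits is listed. By the union bound, with probability at least $1-\delta$ no description with $Q\neq\mathcal P$ passes the test. The prime, one description and one value $Q(x)$ can all be stored in the stated space. Hence the search can be carried out in that space too. ∎

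### 2.2 $(1+\varepsilon)$-Approximation using $\tilde O(\varepsilon^{-2}nk^{d+1})$ Space

Let $\Delta$ be the minimum of $\|\mathcal P-Q\|_1$ over all $G$ of in-degree at most $d$ and all $Q\in\mathcal M(G)$.

**Theorem 2.** *There is a single-pass $\tilde O(\varepsilon^{-2}nk^{d+1})$-space algorithm that returns a $(1\pm\varepsilon)$-approximation of $\Delta$, together with a network $G$ of in-degree at most $d$ and tables for some $Q\in\mathcal M(G)$ with $\|\mathcal P-Q\|_1\le(1+\varepsilon)\Delta$. Moreover, $\mathcal E_1(G)$ is within a factor $O(n)$ of its minimum over such networks.*

*Proof.* We run Theorem 1 in parallel to handle the case $\Delta=0$.

Otherwise, we claim that $\Delta\ge m^{-2}$. By Fact 1, for every $G$ there are a node $X_i$ and a value $c$ of its parents for which the matrix
$$\mathcal P(X_i=a,\ \text{other earlier variables}=b,\ \mathrm{Pa}(X_i)=c),$$
indexed by $(a,b)$, has a nonzero $2\times2$ minor. This minor is a multiple of $m^{-2}$. The same minor vanishes for $Q\in\mathcal M(G)$, and the two minors differ by at most $\|\mathcal P-Q\|_1$. This proves the claim.

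For $Q,Q'\in\mathcal M(G)$ with tables $\theta_i,\theta'_i$, replacing the tables one at a time in topological order gives
$$\|Q-Q'\|_1\le\sum_i\sum_cQ(\mathrm{Pa}(X_i)=c)\,\|\theta_i(\cdot\mid c)-\theta_i'(\cdot\mid c)\|_1.\tag{1}$$
Let $\eta=\varepsilon/m^2\le\varepsilon\Delta$. Let $\mathcal N$ consist of all networks of in-degree at most $d$, with all tables whose entries are multiples of $1/\lceil nk/\eta\rceil$. By (1), some $Q\in\mathcal N$ has $\|\mathcal P-Q\|_1\le\Delta+\eta$. Also $\log|\mathcal N|=\tilde O(nk^{d+1})$.

Let $M=m\lceil1/\eta\rceil$, and let $\hat Q$ be $Q$ rounded down to multiples of $1/M$. It has at most $M$ nonzero entries. Define
$$D(Q)=\|\mathcal P-\hat Q\|_1+(1-\|\hat Q\|_1)=2-2\sum_x\min\{\mathcal P(x),\hat Q(x)\}.$$
Since $\mathcal P$ has at most $m$ nonzero entries, $0\le D(Q)-\|\mathcal P-Q\|_1\le2m/M\le2\eta$.

The sketch of [8] gives a $(1\pm\varepsilon)$-approximation of the $\ell_1$ norm of an integer vector under insertions and deletions. It succeeds with probability $2/3$ and uses $\tilde O(\varepsilon^{-2})$ space when the dimension and the total size of the updates are polynomially bounded. We keep $O(\log|\mathcal N|)$ independent copies of this sketch for $M\mathcal P$. Each copy first applies its own hash $h$, with $\rho>\max\{k,100n(m+M)^2\}$. For fixed $Q$, this hash is injective on the union of the supports of $\mathcal P$ and $\hat Q$ with probability at least $0.99$.

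After the stream, we process each $Q\in\mathcal N$ by subtracting $M\hat Q$ from a scratch copy of the sketches and taking the median estimate. The term $1-\|\hat Q\|_1$ is nonnegative and can be computed exactly. So with probability at least $0.9$ we obtain $(1\pm\varepsilon)D(Q)$ for all $Q\in\mathcal N$ at once. Returning the minimizer and rescaling $\varepsilon$ proves the first statement.

Finally, apply (1) with $Q'=\mathcal P_G$. Each inner sum is at most the $\ell_1$ distance between the marginals of $\mathcal P$ and $Q$ on $(X_i,\mathrm{Pa}(X_i))$, plus that on $\mathrm{Pa}(X_i)$. Hence $\mathcal E_1(G)\le(2n+1)\|\mathcal P-Q\|_1$. On the other hand, $\Delta\le\mathcal E_1(G')$ for every $G'$ of in-degree at most $d$. ∎

### 2.3 Known Order using $\tilde O(n^d(k^d+n^2))$ Space

Call a pair $(i,S)$ with $S\subseteq[i-1]$ and $|S|\le d$ *valid* if $X_i\perp X_{[i-1]}\mid X_S$. By Fact 1, ORDERED-FIT asks whether every $i$ belongs to a valid pair.

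**Theorem 3.** *There is a four-pass $\tilde O(n^d(k^d+n^2))$-space algorithm that finds all valid pairs.*

Fix $S$ and let $K=k^{|S|}$. The *slice* $c$ is the substream with $X_S=c$. For $i>\max S$, call $(i,c)$ *active* if $X_i$ takes at least two values in the slice. Call it *bad* if $X_i$ and $X_{[i-1]}$ are dependent in the slice. Every bad pair is active, and $(i,S)$ is valid exactly when no $(i,c)$ is bad.

The idea is that most active pairs are bad, so discarding the indices with many bad pairs leaves few pairs to examine.

**Lemma 1.** *Each slice has at most $\log_2m$ pairs that are active but not bad.*

*Proof.* The number of distinct values of $X_{[i]}$ in the slice is nondecreasing in $i$ and is at most $m$. It at least doubles at every $i$ for which $X_i$ is non-constant and independent of $X_{[i-1]}$. ∎

*Proof of Theorem 3.* Let $\lambda=\lceil C\log(mnk)\rceil$ for a large constant $C$. We use two tests. Each takes one pass and $\tilde O(1)$ space, and fails with probability $2^{-\Omega(\lambda)}$.

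- To test whether $(i,c)$ is bad, hash $X_{[i-1]}$ to a polynomial range. Then run the two-variable $\ell_2$ independence estimator of [2, 6] on the slice and check whether the estimate is zero.
- To test whether $X_I$ is constant in a slice, for a stored set $I$, compare its hash in each tuple with its hash in the first tuple.

The following procedure runs in parallel for all $O(n^d)$ sets $S$.

*Pass 1.* For each $i>\max S$, test $\lceil\lambda K/n\rceil$ random slices. Let $L$ be the set of $i$ for which no bad pair is found. An index with more than $n$ bad pairs survives with probability $2^{-\Omega(\lambda)}$. Put $U_c=\{i\in L:(i,c)\text{ is active}\}$. By Lemma 1,
$$\sum_c|U_c|\le n^2+K\log_2m.\tag{2}$$

The next two passes find the sets $U_c$ by random group testing [5]. For each power of two $u\le4n$, draw a list $\mathcal R_u$ of $u\lambda$ random subsets of $[n]$, each containing every element independently with probability $1/(2u)$. These lists take $\tilde O(n^2)$ space. A set $I$ misses $U_c$ exactly when $X_{I\cap L}$ is constant in slice $c$, which we can test.

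*Pass 2.* For all $c$ and $u$, test the first $\lambda$ sets of $\mathcal R_u$. A set misses $U_c$ with probability at least $1/2$ if $|U_c|\le u$, and at most $1/e$ if $|U_c|\ge2u$. Let $u_c$ be the least $u$ for which at least a $0.43$ fraction of the tested sets miss. By the Chernoff bound, $|U_c|<2u_c$ and $u_c\le\max\{1,2|U_c|\}$.

*Pass 3.* For each $c$, test all sets of $\mathcal R_{2u_c}$. If $u\ge|U_c|$ and $i\in L\setminus U_c$, then a set of $\mathcal R_u$ contains $i$ and misses $U_c$ with probability at least $1/(4u)$. So some set of $\mathcal R_u$ does so, except with probability $2^{-\Omega(\lambda)}$. We apply this to all such $u$ and $i$ at once. Then $U_c$ is what remains of $L$ after removing every tested set that misses $U_c$.

*Pass 4.* Test every $(i,c)$ with $i\in U_c$. Report the indices in $L$ that have no bad pair.

By (2), each pass uses $\tilde O(K+n^2)$ space for each $S$, and we abort if this budget is exceeded. There are only $\mathrm{poly}(n,k,\log m)$ failure events, so a union bound completes the proof. ∎

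## 3 Lower Bounds for Finding a Network

We reduce from the Tribes problem. Alice and Bob hold $a,b\in\{0,1\}^{s\times t}$ and want to evaluate
$$\mathrm{TRIBES}(a,b)=\bigwedge_{j\in[s]}\ \bigvee_{c\in[t]}(a_{j,c}\wedge b_{j,c}).$$

**Theorem 4 ([7]; see [16] for general $s$ and $t$).** *For all $s,t$ larger than an absolute constant, every randomized protocol for TRIBES with error at most $1/3$ communicates $\Omega(st)$ bits, regardless of the number of rounds.*

A $\tau$-pass algorithm, run on Alice's tuples followed by Bob's, gives a protocol in which at most $2\tau$ memory states are sent.

We first treat a single variable $Z$. Fix integers $q$ and $r_1,\dots,r_d$. Index the inputs by $j\in[r_1]\times\dots\times[r_d]$ and $c\in[q]^d$. Call $j$ *clear* if no $c$ has $a_{j,c}=b_{j,c}=1$. Thus $\mathrm{TRIBES}(a,b)=0$ exactly when some $j$ is clear.

There are variables $Y_{i,h}$ for $i\in[d]$ and $h\in[r_i]$. Those with first index $i$ form *class* $i$. Each $j$ names a candidate parent set $S_j=\{Y_{1,j_1},\dots,Y_{d,j_d}\}$. (Storing independent information in different $d$-sets of columns is also the basis of lower bounds for itemset sketches [14].) The stream has two kinds of tuples.

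- *Data tuples.* There is one for each owner $o\in\{\mathsf A,\mathsf B\}$, each $j$ and each $c$. Let $e$ be the owner's bit, $a_{j,c}$ or $b_{j,c}$. Set
$$Y_{i,h}=\begin{cases}c_i&\text{if }h=j_i\text{ and }e=1,\\ o&\text{otherwise.}\end{cases}$$
Set $Z=0$ if $o=\mathsf A$ and $Z=1$ if $o=\mathsf B$. Each player generates the tuples that he or she owns.
- *Parity tuples.* There is one for each $y\in\{0,1\}^d$. All of class $i$ takes the value $y_i$, written with two new symbols, and $Z=y_1\oplus\dots\oplus y_d$. Alice generates these.

**Lemma 2.** *Let $S$ be a set of at most $d$ variables other than $Z$. Then $Z$ is a function of $S$ on the stream if and only if $S=S_j$ for a clear $j$. This remains true if we add variables that are constant on the parity tuples, and tuples in which $Z=0$ and the $Y_{i,h}$ take new symbols.*

*Proof.* If $S$ misses class $i$, then two parity tuples that differ in $y_i$ alone agree on $S$ and disagree on $Z$. So we may assume that $S=S_j$ for some $j$.

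The value of $S_j$ reveals the kind of tuple, and it determines $Z$ on all tuples that are not data tuples. On the data tuple $(o,j',c)$, it equals $c$ if $j'=j$ and $e=1$. Otherwise it contains the symbol $o$, which reveals $Z$. So there is a conflict exactly when $a_{j,c}=b_{j,c}=1$ for some $c$. ∎

**Proposition 1.** *For fixed $d\ge1$ and sufficiently large $n$ and $k$, every $\tau$-pass algorithm that decides whether some pair $(n,S)$ is valid needs $\Omega((nk)^d/\tau)$ space.*

*Proof.* Take $r_i=\lfloor(n-1)/d\rfloor$, $q=k-4$ and $X_n=Z$, and pad with constant variables. Since $r_1\ge2$, every data tuple displays its owner in class 1. So $Z$ is a function of the other variables. It is therefore independent of them given $S$ if and only if it is a function of $S$. Now apply Lemma 2 and Theorem 4. ∎

Two things are missing for a lower bound on FIT. The variables other than $Z$ must fit a network whatever the inputs are. In addition, a network must gain nothing by placing $Z$ early and giving it children. The next two lemmas address the second point.

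Call a network $G$ on $V=(V_1,\dots,V_N)$, with $N\ge d$, *full* if:

- its edges go from lower to higher indices;
- it contains the path $V_1\to V_2\to\dots\to V_N$;
- each $V_t$ has exactly $\min\{d,t-1\}$ parents.

For each edge $V_i\to V_l$ and each bit $\beta$, define the *forcing tuple*
$$(\mathsf{pre},\dots,\mathsf{pre},\ \underset{i}{\mathsf{open}_\beta},\ \mathsf{mid},\dots,\mathsf{mid},\ \underset{l}{\mathsf{close}_\beta},\ \mathsf{post},\dots,\mathsf{post}).$$
These tuples use seven symbols, however large $G$ is.

**Lemma 3.** *If $G$ is full, the uniform distribution on its forcing tuples is in $\mathcal M(G)$.*

*Proof.* Let $t\ge2$. We show that the values of the parents of $V_t$ always determine either $V_t$ or the whole history $V_1,\dots,V_{t-1}$. Fact 1 then applies. Recall that $V_{t-1}$ is a parent.

- If $V_{t-1}=\mathsf{pre}$, the whole history is $\mathsf{pre}$.
- If $V_{t-1}$ is $\mathsf{close}_\beta$ or $\mathsf{post}$, then $V_t=\mathsf{post}$.
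- Otherwise, the history is determined by the position $i$ and the bit $\beta$ of its open symbol. If a parent displays that symbol, the history is known. If no parent does, then $V_i\to V_t$ is not an edge, and so $V_t=\mathsf{mid}$. ∎

**Lemma 4.** *Let $G$ be full. Consider a stream over $(V,Z)$ that contains all forcing tuples of $G$ with $Z=0$, and whose other tuples avoid the seven symbols on $V$. Suppose that $Z$ is a function of $V$, and that some network $G'$ of in-degree at most $d$ fits the stream. Then $Z$ is a function of at most $d$ variables of $V$.*

*Proof.* Fix a topological order of $G'$. We first show that the endpoints of every edge of $G$ are adjacent in $G'$.

Let $x^0,x^1$ be the two forcing tuples of the edge. They differ only at its endpoints. Call the endpoints $A$ and $B$, with $A$ earlier in the order, and suppose that $A$ is not a parent of $B$ in $G'$. Consider the assignment to the variables up to $B$ that follows $x^1$ before $B$ and equals $x^0$ at $B$. The factors of the variables before $B$ are positive, because $\mathcal P(x^1)>0$. The factor of $B$ is the same as in $x^0$, so it is positive too. This assignment therefore has positive probability. But it contains an open symbol and a close symbol with different bits, and no tuple does. This is a contradiction.

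Next, list $V$ in the order of $G'$ as $U_1,\dots,U_N$. The node $U_t$ has at most $\min\{d,t-1\}$ parents in $V$. We have just shown that $G'$ has at least $\sum_t\min\{d,t-1\}$ edges within $V$, so equality holds for every $t$. In particular, $Z$ is not a parent of $U_t$ for any $t>d$.

If $Z$ has no children, let $S$ be its set of parents. Otherwise $Z$ precedes $U_d$, and we let $S=\{U_1,\dots,U_d\}$. In both cases $|S|\le d$, and every factor of $G'$ that involves $Z$ involves only variables in $S\cup\{Z\}$.

Suppose that $(v,z)$ and $(v',z')$ occur in the stream and agree on $S$. Then every factor is positive at $(v,z')$, so that tuple occurs too. Since $Z$ is a function of $V$, we get $z=z'$. ∎

It remains to generate the data tuples with $O(n)$ variables of in-degree $d$. As in the lower bound of [15], we use many gadgets, only one of which is active in each tuple.

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds for all $d\ge2$, $k\ge C_0$ and $n\ge C_0d$. Suppose that a $\tau$-pass algorithm distinguishes positive instances of ORDERED-FIT from negative instances of FIT, on streams of length $O(nk^{d+1})$. Then it uses*
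$$\Omega\!\left(\frac1\tau\cdot n\,(k-12)^d\cdot\min\Big\{k,\ \Big\lfloor\frac n{12d}\Big\rfloor^{d-1}\Big\}\right)$$
*space, where the hidden constants are absolute.*

*Proof.* Let $q=k-12$ and $r_1=\lfloor n/12\rfloor$. Choose $r_2,\dots,r_d\le\lfloor n/(12d)\rfloor$ so that their product $R$ satisfies
$$\tfrac12\min\{k/8,\lfloor n/(12d)\rfloor^{d-1}\}\le R\le k/8.$$
This is possible because we can start from all ones, and each increment at most doubles the product.

*The variables.* For a data tuple $(o,j,c)$ with bit $e$, put $w=(o,e,j_2,\dots,j_d)$. This takes at most $4R$ values. The sequence $V$ consists of the following five blocks, in order, and $Z$ comes after them.

| Block | Variable | Value on the data tuple | Required parents |
|---|---|---|---|
| 1: for $i=2,\dots,d$ | $C_i$ | $c_i$ | none |
| 2: for $h=1,\dots,r_1$ in turn | $F_h$ | $\mathsf{wait}$ if $h<j_1$; $c_1$ if $h=j_1$; $\mathsf{done}$ if $h>j_1$ | $F_{h-1}$ |
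| | $T_h$ | $w$ if $h=j_1$, otherwise blank | $F_h,C_2,\dots,C_d$ |
| | $W_h$ | $w$ if $h\ge j_1$, otherwise blank | $T_h,W_{h-1}$ |
| 3: for each $(i,h)$ in turn | $W'_{i,h}$ | $w$ | $W_{r_1}$ |
| | $Y'_{i,h}$ | the value of $Y_{i,h}$ | $W'_{i,h}$, and $F_h$ if $i=1$ or $C_i$ if $i\ge2$ |
| 4 | padding | blank | none |
| 5: class by class | $Y_{i,h}$ | as defined above | $Y'_{i,h}$ |

Parents with index $0$ are omitted. Without padding there are $d+6r_1+3(r_2+\dots+r_d)\le n$ variables, including $Z$. We pad to exactly $n$.

For each variable of $V$, the required parents together with its immediate predecessor number at most $d$. This is where we use $d\ge2$. Add all these edges, and then add arbitrary forward edges until the network is full. The resulting network $G$ does not depend on $a$ or $b$.

*The stream.* It has three parts:

- the data tuples;
- the parity tuples, in which blocks 1–4 take a new constant symbol;
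- the forcing tuples of $G$, with $Z=0$, which Alice generates.

Each variable takes at most $\max\{q+2,4R+1\}\le k-10$ values on the data tuples. The other two parts need three and seven symbols. So we can give the three parts disjoint sets of symbols on $V$. The length of the stream is at most $2r_1Rq^d+2^d+2dn=O(nk^{d+1})$.

*The marginal on $V$ is in $\mathcal M(G)$ for all $a$ and $b$.* We first check Fact 1 on each part separately. On the data tuples, $(o,j,c)$ is uniform.

- Each $C_i$, and also $F_1$, is independent of all earlier variables.
- Let $h>1$. If $F_{h-1}\ne\mathsf{wait}$, then $F_h=\mathsf{done}$. If $F_{h-1}=\mathsf{wait}$, the history reveals only $c_2,\dots,c_d$ and that $j_1\ge h$. Then $(j_1,c_1)$ is uniform on $\{h,\dots,r_1\}\times[q]$, whatever the history is.
- If $F_h\notin[q]$, then $T_h$ is blank. If $F_h\in[q]$, then $j_1=h$, and the parents $F_h,C_2,\dots,C_d$ determine the whole history.
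- Every other variable is a function of its required parents.

On the parity tuples, each variable is a constant, a fresh uniform bit, or a copy of its predecessor. Lemma 3 covers the forcing tuples.

Now consider the whole stream. Each $V_t$ with $t\ge2$ has a parent, and the symbol of that parent reveals the part. So the conditional distribution of $V_t$ given its history is the one within that part, which depends only on the parents. This proves the claim.

*The two cases.* Suppose that $\mathrm{TRIBES}(a,b)=0$, and let $j$ be clear. By Lemma 2, $Z$ is a function of $S_j$. Let $G_j$ be $G$ with $Z$ added as a child of the variables in $S_j$. This network has in-degree $d$, respects the order, and fits the stream.

Suppose instead that $\mathrm{TRIBES}(a,b)=1$. The variable $Z$ is a function of $V$, because $W_{r_1}$ contains the owner of each data tuple and the $Y_{i,h}$ determine $Z$ on the other tuples. By Lemma 2, it is not a function of any $d$ variables of $V$. By Lemma 4, no network of in-degree at most $d$ fits, in any order.

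The algorithm therefore solves TRIBES with $s=r_1R$ and $t=q^d$. Theorem 4 gives the bound. ∎

The same bound holds with $\tau=1$ for testing a single network that is revealed only after the stream. Bob sets one bit $b_{j,c}$ to 1 and reveals $G_j$. This network fits if and only if $a_{j,c}=0$, so the one-way lower bound for indexing [10] applies. Thus the $\tilde O(nk^d)$-space test of [15] must know its network in advance.

**Corollary 1.** *Fix $d\ge2$, and let $n$ and $k$ be sufficiently large. Consider streams of length at most $(nk)^{C}$, for a sufficiently large constant $C=C(d)$, and algorithms with a constant number of passes.*

1. *If $k\le n^{d-1}$, then FIT has space complexity $\tilde\Theta(nk^{d+1})$, and one pass suffices. The same holds for approximating $\Delta$ within any constant factor greater than 1.*
2. *With four or more passes, ORDERED-FIT has space complexity $\tilde\Theta(\min\{nk^{d+1},(nk)^d\})$.*

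*Proof.* For fixed $d$, Theorem 5 gives $\Omega(nk^d\min\{k,n^{d-1}\})$ for both problems. It also applies to approximating $\Delta$, since $\Delta=0$ exactly when some network fits. For $k\le n^{d-1}$, Theorems 1 and 2 match this bound. For $k>n^{d-1}$ we have $k^d\ge n^2$, so Theorem 3 uses $\tilde O((nk)^d)$ space. ∎
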